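# Polylogarithmic Transport between Uniform Contingency Tables with Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Delete one observation from the margins of a uniformly random nonnegative integer table with total $N$. We show that the table can be turned into an exactly uniform table with the new margins by $(\log N)^{O(1)}$ unit changes in expectation. This holds for all margins and dimensions, provided no cell is bounded or forbidden, and some margins require at least a constant multiple of $\log N$ changes. The theorem concerns the existence of a coupling, not its efficient computation.

## 1 Introduction

Let $b$ list nonnegative integer row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$ with a common total. Let $\Omega(b)$ be the set of nonnegative integer tables with these margins, and let $\mu_b$ be its uniform law. Put
$$\operatorname{dist}(b,b')=\min \mathbb E\sum_{i,j}|X_{ij}-X'_{ij}|,$$
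where the minimum is over couplings of $X\sim\mu_b$ and $X'\sim\mu_{b'}$.

A cell $e=(i,j)$ is *live* if $r_i,c_j\ge1$. Write $b-\partial e$ for the margins with both sums lowered by one. Define
$$W(b)=\max_{e\text{ live}}\operatorname{dist}(b,b-\partial e),\qquad w(N)=\sup\{W(b):b\text{ has total at most }N\},$$
with $W(0)=0$.

The exact sampler of OpenAI [13] is analyzed by sending a signed flow between fibers that give adjacent values to one cell. Its proof also repairs and translates tables by explicit maps, which need not preserve uniformity. This suggests a question that a polynomial bound on flow energy leaves open: how much of a table must change if uniformity is to be preserved exactly?

**Theorem 1.1.** *The following hold for $N\ge2$, with absolute constants.*

*(i) We have $w(N)=O((\log N)^{107})$. Any two margin vectors of totals at most $N$ satisfy*
$$\operatorname{dist}(b,b')\le w(N)\,\|b-b'\|_1.\tag{1.1}$$

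*(ii) We have $w(N)\ge c\log N$ for some $c>0$.*

The bound is polynomial in the bit length of the total and does not involve the dimensions. The exponent is not optimized, so it improves on the estimate $2\min(m,n)$ of Section 2 only for very large tables. Forbidden cells must be excluded: if the allowed cells form a path, one deletion can force a change in all of them.

**Corollary 1.2.** *Let $X\sim\mu_b$, where $b$ has total at most $N$, and put $\kappa=2+2w(N)$.*

*(i) Fix the entries preceding a cell $e$ in row-major order. The conditional laws given two adjacent feasible values of $X_e$ can be coupled at expected $\ell_1$ distance at most $\kappa$.*

*(ii) Every cell $e$ satisfies $\sum_{e'}|\operatorname{Cov}(X_e,X_{e'})|\le\kappa\operatorname{Var}X_e$.*

*(iii) If $f$ is $1$-Lipschitz in $\ell_1$, then $\operatorname{Var}f(X)\le\kappa^2\sum_e\operatorname{Var}X_e$.*

**Stability of fixed-margin arrays.** Polynomial-time sampling and counting are now available for arbitrary margins, for cell bounds, and for common bases of two matroids [13, 14, 3]. Those theorems concern running time rather than transport distance. Cook, Gerards, Schrijver, and Tardos [6] bound the movement of an *optimal* integer solution when the right-hand side changes, with a factor depending on the dimension.

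Barvinok [1] approximates a uniform table by a deterministic typical table under smoothness assumptions. Lyu and Mukherjee [12] prove Lipschitz continuity of typical tables for tame margins, and Duan, Lyu, and Powell [7] develop related stability estimates for Schrödinger bridges. These estimates concern the deterministic approximation. We know of no earlier polylogarithmic transport bound for the uniform laws with arbitrary margins.

**Couplings under pinning.** Chen and Zhang [4] use transport bounds to prove spectral independence. The closest result is that of Chen and Gu [5, Proposition 17], who follow one disagreement through a Holant model with log-concave vertex weights. Their bound grows with the degrees. It also requires degree zero to be allowed at every vertex, which excludes prescribed positive margins.

Our preliminary coupling is in the spirit of theirs and of Feder and Mihail [9]. Its proof sorts pairs of configurations by their sum, a device used by Kahn and Neiman [11, Section 4]. It also uses complementary configurations, as in Jerrum and Sinclair [10].

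**Proof strategy.** Fix a Lipschitz function $f$, and let $g_e$ be the change in its mean caused by a deletion at $e$. The covariances of $f$ with the entries sum to zero along every row and column. We will read these identities as Kirchhoff's law, with the $g_e$ as voltage drops.

This requires two estimates: each covariance is nearly a conductance times $g_e$, and $g_{ij}$ is nearly a row term plus a column term. Section 2 supplies preliminary inequalities. Section 3 proves both estimates for a class of regular margins by approximating conditional means with polynomials of logarithmic degree. The use of Markov's polynomial inequality to improve a crude bound is reminiscent of [2].

Section 4 shows that the resulting electrical flows have logarithmic length. A related phenomenon holds on average over the edges of any graph [16], but here monotonicity gives it for every edge. We obtain a contraction that can be iterated from the trivial bound $2N$. Section 5 reduces arbitrary margins to regular ones by removing polylogarithmically many rows and columns. Section 6 proves the lower bound and completes the proofs.

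## 2 Path couplings and row inequalities

This section couples neighboring laws along one path. The path may be long, but its intermediate tables are no more likely than under a uniform law.

Tables are finitely supported arrays on countably many rows and columns, so empty rows are always available. A *line* is a row or a column. Write $\delta_v$ for the unit margin vector of line $v$, and $\mathbf 1_e$ for the unit table at $e$. Thus $\partial(i,j)=\delta_i+\delta_j$. Let $T(b)=|\Omega(b)|$, which is zero if a margin is negative.

Adding $k\mathbf 1_e$ gives a bijection
$$\Omega(b-k\partial e)\longrightarrow\{X\in\Omega(b):X_e\ge k\}.\tag{2.1}$$
In particular $p_e(b):=\mathbb P_b(X_e\ge1)=T(b-\partial e)/T(b)$. The letter $c$ without a subscript denotes a positive absolute constant that may change between occurrences.

### 2.1 A path with bounded congestion

View an integer matrix as a flow. Positive entries run from rows to columns, and negative entries run from columns to rows. Put $\chi_v=-\delta_v$ for rows and $\chi_v=\delta_v$ for columns. A directed path from $s$ to $t$ then has margins $\chi_t-\chi_s$.

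Fix an integer vector $a$ whose row total exceeds its column total by one, and put $b_v=a+\chi_v$. A *box* is a finite set of tables that is a product of integer intervals.

**Lemma 2.1** (Path coupling). *Let $s\ne t$, and let the box $Q$ meet both $\Omega(b_s)$ and $\Omega(b_t)$. Uniform elements $X,X'$ of these intersections can be coupled so that $X'-X$ is a simple directed path from $s$ to $t$.*

*Say that $Y$ is visited at $v$ if $Y-X$ is the initial segment of this path ending at $v$. The coupling can be chosen so that each $Y\in\Omega(b_v)\cap Q$ is visited with probability at most $1/|\Omega(b_v)\cap Q|$.*

*Proof.* Put
$$T_v(Q)=|\Omega(b_v)\cap Q|,\qquad T_v^*(Q)=|\Omega(b_s+b_t-b_v)\cap Q|.$$
Let $S$ range over tables with margins $b_s+b_t$, and set $Q_S=Q\cap(S-Q)$. Sorting pairs by their sum gives
$$T_v(Q)T_v^*(Q)=\sum_S T_v(Q_S).\tag{2.2}$$
Call $Q$ *symmetric* if $Q=S^*-Q$ for one such table $S^*$. In that case $T_v=T_v^*$ and $T_s=T_t$. Every $Q_S$ is symmetric. For nonempty $Q$, it is smaller than $Q$ unless $Q$ is symmetric and $S=S^*$.

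We first prove that $T_v\le T_s$ in every symmetric box. Induction on the size of the box and (2.2) give $T_v^2-T_v\le T_s^2-T_s$. It remains to exclude $T_v=1$, $T_s=0$, and we may assume $v\notin\{s,t\}$. If $Y\in\Omega(b_v)\cap Q$, the flow $(S^*-Y)-Y$ has source $v$ and sinks $s,t$. Adding one of its paths from $v$ to $s$ to $Y$ gives a table between $Y$ and $S^*-Y$. Hence $T_s\ge1$.

By (2.2), every box now satisfies $T_vT_v^*\le T_sT_t$. It therefore suffices to construct, by induction on $|Q|$, a path coupling with visit probabilities at most $T_v^*/(T_sT_t)$.

Suppose $T_s=T_t=1$. Then $X'-X$ has no directed cycle, since adding that cycle to $X$ would give a second table in $Q$. Thus it is a simple path. If $Y$ is visited, then $X+X'-Y\in Q$, so $T_v^*\ge1$.

Otherwise, let $S$ be the sum of independent uniform elements. It takes each value with probability $T_s(Q_S)/(T_sT_t)$. Given $S$, each element is uniform on its fiber in $Q_S$.

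If $Q$ is not symmetric, recouple the elements inside $Q_S$ by induction. Since $T_v^*(Q_S)\le T_t(Q_S)$, each $S$ with $Y\in Q_S$ contributes at most $1/(T_sT_t)$ to the visit probability. There are $T_v^*$ such sums.

If $Q$ is symmetric, conditioning on $S=S^*$ leaves both marginal laws unchanged. This event has probability $1/T_s<1$, so we may condition on its complement instead. The same construction gives visit probability at most
$$\frac{T_v^*-1}{T_s(T_s-1)}\le\frac{T_v^*}{T_s^2}.\qquad\square$$

Taking a sufficiently large box removes the restriction to $Q$. If $b$ has $m$ nonempty rows and $n$ nonempty columns, we obtain
$$W(b)\le2\min(m,n).\tag{2.3}$$

### 2.2 Entries and matchings

**Lemma 2.2** (Row inequalities). *Let $b$ have total at most $N$, let $X\sim\mu_b$, and let $e=(i,j)$ be live. The following statements and their transposes hold.*

*(a) We have $p_e\ge1/N$, and $T(b-k\partial e)\le p_e^kT(b)$ for every $k\in\mathbb Z$.*

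*(b) For convex $\psi$, we have $\mathbb E\psi(X_e)\le\mathbb E\psi(Z)$, where $Z$ is geometric on $\{0,1,\dots\}$ with the same mean as $X_e$.*

*(c) If the functions $\psi_j\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_j\psi_j(X_{ij})\le\prod_j\mathbb E\psi_j(X_{ij})$.*

*(d) If $r_i\ge r_{i'}$, then $X_{ij}$ stochastically dominates $X_{i'j}$.*

*(e) If $c_{j'}\ge1$, then $p_{ij}\le3(1+c_j/c_{j'})p_{ij'}$.*

*Proof.* A simple path starting at row $i$ raises one entry of that row and changes no other entry in it. By Lemma 2.1, lowering the margins by $\partial e$ therefore lowers row $i$ stochastically. Thus the ratios $p_e(b-k\partial e)$ are nonincreasing in $k$, which gives the second assertion of (a).

For the first assertion, take a table with $X_e=0$ and choose occupied cells $(i,j')$ and $(i',j)$. Move one unit from each to $e$ and $(i',j')$. The result has at most $N-1$ preimages, indexed by its other occupied cells.

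For (b), put $x=\mathbb EX_e$ and $s_k=\mathbb E(X_e-k)_+$. The same domination and (2.1) give
$$s_k\le x\,\mathbb P(X_e\ge k)=x(s_{k-1}-s_k).$$
Hence $s_k\le x(x/(1+x))^k=\mathbb E(Z-k)_+$. Together with equality of means, this proves (b).

Conditioning on $X_e\ge k$ stochastically lowers the rest of row $i$. Summing over $k$ shows that nondecreasing functions of $X_e$ and of the rest of the row have nonpositive covariance. Induction on the number of factors gives (c).

For (d), start with $r_i$ and $r_{i'}$ exchanged. Move units from row $i'$ to row $i$ until the original margins return. Each move raises row $i$ stochastically.

For (e), assume $j'\ne j$, lower $r_i$ by one, and merge the two columns into a column $u$ of total $c_j+c_{j'}-1$. Let $n_k$ count the integer vectors $0\le x\le u$ of total $k$. This sequence is a convolution of log-concave sequences, and $n_0=1$. At $k=c_{j'}$ it follows that
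$$\frac{n_k}{n_{k-1}}\le n_k^{1/k}\le\binom{|u|}{k}^{1/k}\le\frac{3|u|}{k}.$$
Summing over merged tables compares $T(b-\partial(i,j))$ with $T(b-\partial(i,j'))$. $\square$

A *matching* is a set of cells in distinct rows and columns. Given an integer $\ell\ge1$, let $n_{\mathcal M}(X)$ count the cells of a matching $\mathcal M$ whose entries are at least $\ell$.

**Lemma 2.3** (Large entries on a matching). *Suppose $\mathbb P_b(X_e\ge\ell)\ge\pi>0$ throughout a $K\times K$ block. Then some matching in the block satisfies*
$$\mathbb E_b\exp(-n_{\mathcal M}(X))\le(K+1)\exp(-\pi^2K/32).$$

*Proof.* Lemma 2.2(c) gives the usual Chernoff bound within a row. Except with probability $K\exp(-\pi K/8)$, every row of the block has at least $\pi K/2$ entries of size at least $\ell$.

For such a table, expose an independent uniform perfect matching row by row. Each of its first $\lceil\pi K/4\rceil$ choices finds such an entry with conditional probability at least $\pi/4$. Thus $\exp(-n_{\mathcal M})$ has conditional mean at most $(1-\pi/8)^{\pi K/4}$. Averaging over the matching proves the lemma. $\square$

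## 3 Regular margins and local polynomials

We now prove the two estimates needed for the electrical argument. Through Section 5, $N$ exceeds a sufficiently large absolute constant, logarithms are natural, and
$$h=\lceil\log N\rceil,\qquad R=h^5,\qquad K=h^{53}.$$

### 3.1 Regularity and its stability

Fix an integer $1\le\ell\le N$ and, if $\ell>1$, a matching $\mathcal M$. All bounds will be uniform in these choices. Put
$$\Phi(X)=\max\Bigl\{\max_e\frac{X_e}{16\ell},\ h^{34}-n_{\mathcal M}(X)\Bigr\},$$
omitting the second term when $\ell=1$.

**Definition 3.1** (Regular margins). A row is *large* if it is nonempty and its sum is at least $h^{-3}$ times the largest row sum. Large columns are defined in the same way. A margin vector is *$t$-regular* if its total is at most $N$, it has at least $2K-t$ large rows and at least $2K-t$ large columns, and
$$\mathbb E_b\exp\Phi(X)\le\exp t.$$

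**Lemma 3.2** (Stability). *Let $b$ be $t$-regular.*

*(a) If $\mathbb P_b(X_e\ge k)\ge\exp(-u)$, then $b-k\partial e$ is $(t+u+1)$-regular. In particular $b-\partial e$ is $(t+h+1)$-regular for every live $e$.*

*(b) If row $i$ is nonempty and row $s$ is empty, then $b-\delta_i+\delta_s$ is $(t+h+1)$-regular.*

*Proof.* Each operation loses at most one large row and one large column. Lowering one entry, or moving one unit to an empty row, increases $\Phi$ by at most one. Part (a) follows from (2.1) and Lemma 2.2(a).

For (b), merge row $s$ back into row $i$. The resulting law has density, relative to $\mu_b$, proportional to the number of occupied cells in row $i$. This density is at most $N$. $\square$

Put $\lambda_i=\sum_jp_{ij}\le r_i$. If $b$ is $t$-regular with $t\le h^{11}$, Lemma 2.2(e) gives
$$p_{ij}\le\frac{6h^3\lambda_i}{K},\qquad p_{i'j'}\ge\frac{p_{ij}}{36h^6}\quad\text{for large }i',j'.\tag{3.1}$$

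Let $\omega_t$ be the supremum of $W(b)$ over $t$-regular margins, or zero if there are none. It is nondecreasing in $t$ and at most $2N$. Set
$$\eta_t=h^2+h^{-3}\omega_t.$$
Fix a function $f$ on tables that is $1$-Lipschitz in $\ell_1$, with $f(0)=0$. Write
$$F(b)=\mathbb E_bf,\qquad g_e(b)=F(b)-F(b-\partial e).$$
By Kantorovich duality, $W(b)$ is the supremum of $|g_e(b)|$ over such $f$ and all live $e$.

We will use the following standard form of Markov's polynomial inequality [8, 15].

**Lemma 3.3** (Polynomials bounded on integers). *Let $P$ have degree at most $d$. Suppose $|P|\le M$ at the integers of an interval with integer endpoints and length $L\ge2d^2$. Then $|P'|\le4d^2M/L$ throughout the interval.*

*Proof.* If $D=\max|P'|$, then $\max|P|\le M+D/2$. Insert this into Markov's inequality $D\le(2d^2/L)\max|P|$. $\square$

### 3.2 Covariance with one entry

**Proposition 3.4** (Covariance and conductance). *Let $b$ be $t$-regular, with $t\le h^{11}$. Every live cell has $p_e<1$, and*
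$$\operatorname{Cov}_b(f,X_e)=-C_e\bigl(g_e(b)+O(\eta_{t+h^9})\bigr),\qquad C_e=\frac{p_e}{(1-p_e)^2}.$$

*Proof.* Write $p=p_e$ and $\omega=\omega_{t+h^9}$. For integers $k\ge0$, put
$$B(k)=p^{-k}\,\mathbb P_b(X_e\ge k),\qquad A(k)=B(k)\bigl(F(b-k\partial e)-F(b)\bigr),$$
with $A(k)=0$ when $B(k)=0$. Lemma 2.2(a) gives $B(k)\le1$, so $|A(k)|\le2N$. Also $A(1)=-g_e$.

Provided $p<1$, we have $\sum_kkp^k=C_e$. Expand $X_e$ as the sum of the indicators of $X_e\ge k$ and use (2.1). This gives
$$\operatorname{Cov}_b(f,X_e)+C_eg_e=\sum_{k\ge2}p^k\bigl(A(k)-kA(1)\bigr)+O(C_e).\tag{3.2}$$
We also have
$$|A(k)|\le k\omega+1\qquad\text{whenever }p^k\ge\exp(-h^8).\tag{3.3}$$
This is immediate if $B(k)\le1/(2N)$. Otherwise Lemma 3.2(a) makes every $b-k'\partial e$ with $0\le k'\le k$ a $(t+h^9)$-regular vector, and we telescope.

Suppose first that $p\le h^{-3}$. The terms of (3.2) covered by (3.3) contribute $O(p^2(\omega+1))$. The others contribute at most
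$$4N\exp(-h^8/2)\sum_kkp^{k/2}=O(1/N).$$
Since $C_e\ge p\ge1/N$, this proves the proposition in that case. From now on assume $p>h^{-3}$.

*Parallel routes.* There is a matching with
$$\mathbb E_b\exp(-n_{\mathcal M})\le\exp(t-h^{34}).$$
For $\ell>1$, this follows from regularity. For $\ell=1$, apply Lemma 2.3 to $K$ large rows and columns, using $\pi=h^{-9}/36$ from (3.1).

Discard the at most two cells sharing a line with $e=(i,j)$, and list the rest as $(i_a,j_a)$. Then
$$\mathbb P_b\{\text{fewer than }h^{33}\text{ of the }X_{i_aj_a}\text{ are at least }\ell\}\le\exp(-h^{33}).\tag{3.4}$$
The matrices
$$Z_a=\mathbf 1_{(i,j_a)}-\mathbf 1_{(i_a,j_a)}+\mathbf 1_{(i_a,j)}$$
have disjoint supports, and each has margins $\partial e$.

Call two tables equivalent if they differ by an integer combination of the $Z_a$. Consider the classes meeting $\Omega(b-k\partial e)$ for some $k\ge0$. Each has the form
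$$\mathcal C=\Bigl\{Y+\sum_ax_aZ_a:0\le x_a\le\ell_a\Bigr\},\qquad\ell_a=Y_{i_aj_a},$$
where $Y$ has margins $b-\sigma\partial e$ with $0\le\sigma\le N$.

For this class, let $S$ be a sum of independent variables, the $a$th having probabilities proportional to $p^x$ on $\{0,\dots,\ell_a\}$. There is a number $\nu_{\mathcal C}>0$ such that, for every integer $k$,
$$\frac{|\mathcal C\cap\Omega(b-k\partial e)|}{p^kT(b)}=\nu_{\mathcal C}\,\mathbb P(S=\sigma-k).\tag{3.5}$$
Since $0\le S\le N$, summing over $|k|\le N$ and applying Lemma 2.2(a) gives
$$\sum_{\mathcal C}\nu_{\mathcal C}\le2N+1.\tag{3.6}$$

The means of $f$ on adjacent nonempty levels $\sum_ax_a$ of a class differ by at most three. To see this, apply Lemma 2.1 to two-row tables with columns $(x_a,\ell_a-x_a)$. A simple path between their rows changes just one $x_a$.

Let $d_{\mathcal C}$ be the mean of $f-F(b)$ on $\mathcal C\cap\Omega(b-k\partial e)$ at the least feasible $k\ge0$. Then $|d_{\mathcal C}|\le2N$, and for $k\ge0$,
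$$B(k)=\sum_{\mathcal C}\nu_{\mathcal C}\mathbb P(S=\sigma-k),\qquad
\Bigl|A(k)-\sum_{\mathcal C}d_{\mathcal C}\nu_{\mathcal C}\mathbb P(S=\sigma-k)\Bigr|\le3k.\tag{3.7}$$

*Polynomial approximation.* Put
$$z=\frac1{1-p},\qquad\tau=\lfloor\min(\ell,z)\rfloor,\qquad H=h^{14},$$
allowing $z=\infty$ for now. Note that $\tau\log(1/p)\le1/p<h^3$ and $p^\tau\ge p/3$.

Call a class *long* if at least $h^{33}$ of its $\ell_a$ are at least $\ell$. By (2.1) and (3.4), for $0\le k\le H\tau$ the other classes contribute at most $\exp(h^{17}-h^{33})$ to $B(k)$.

Consider a summand of $S$ with $\ell_a\ge\ell$. Divide its range, starting from zero, into blocks of $\tau+1$ integers. Its probabilities are nonincreasing, so complete blocks carry at least half its mass. Within a block, their minimum is at least $p/3$ times their maximum. Its law therefore contains, with weight at least $p/6$, a mixture of uniform laws on complete blocks.

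Each of those uniform laws has characteristic function of modulus at most $1-c\min(1,\tau^2\theta^2)$ for $|\theta|\le\pi$. Hence in a long class,
$$|\mathbb E\exp(\mathrm i\theta S)|\le\exp(-cph^{33}/H^2)\le\exp(-ch^2)
\qquad\text{for }\frac1{H\tau}\le|\theta|\le\pi.$$
Apply Fourier inversion to $\mathbb P(S=\sigma-k)$ and discard these frequencies. On the remaining frequencies $|k\theta|\le1$, so $\exp(\mathrm ik\theta)$ differs from its Taylor polynomial of degree $h$ by at most $1/(h+1)!$.

All these errors are smaller than any fixed power of $1/N$. By (3.6) and (3.7), there are real polynomials $P_A,P_B$ of degree at most $h$ such that
$$|B(k)-P_B(k)|\le1/N,\qquad|A(k)-P_A(k)|\le3k+1\qquad(0\le k\le H\tau).\tag{3.8}$$

*The scale of the entry.* We claim that $z\le64\tau$. If $\tau<\ell$, then $\tau=\lfloor z\rfloor$ and the claim is clear.

If $\tau=\ell$, apply Lemma 3.3 to $P_B$. Since $B(0)=1$, it gives $B(k)\ge1/2$ at $k=\lfloor H\ell/(32h^2)\rfloor$. Regularity now yields
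$$p^k/2\le\mathbb P_b(X_e\ge k)\le\exp\bigl(t-k/(16\ell)\bigr).$$
Here $k/(16\ell)\ge ch^{12}\ge2(t+1)$. Thus $p\le\exp(-1/(32\ell))$, which proves the claim. In particular $p<1$.

*Summation.* The polynomial $(P_A(k)-P_A(0))/k$ is within five of $A(k)/k$ at the integers $1\le k\le R\tau$. In this range $p^k\ge\exp(-h^8)$, so (3.3) bounds the polynomial by $\omega+6$. Lemma 3.3 gives
$$|A(k)-kA(1)|=O\Bigl(k+\frac{k^2h^2(\omega+1)}{R\tau}\Bigr).$$
Since $\sum_kk^2p^k\le2zC_e$, these terms contribute $O(C_e(1+h^{-3}\omega))$ to (3.2). The terms with $k>R\tau$ contribute $O(Nz^2\exp(-R/128))$, which is $O(1/N)$ because $z\le64N$. $\square$

### 3.3 Detaching a unit from a row

Fix rows $s_1,\dots,s_R$ that are empty in the margins under discussion. For a nonempty row $i$, put
$$\varphi_i(b)=F(b)-F(b-\delta_i+\delta_{s_1}).$$

**Proposition 3.5** (Stable row potentials). *Let $b$ be $t$-regular, with $t\le h^{11}/2$. If row $i$ is nonempty and $e$ is a live cell in another row, then*
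$$\varphi_i(b)-\varphi_i(b-\partial e)=O(\eta_{t+2h^9}).$$

*Proof.* Write $b'=b-\partial e$, $\omega=\omega_{t+2h^9}$, and $\eta=\eta_{t+2h^9}$. Both $b$ and $b'$ are $(t+h+1)$-regular, and they have the same $r_i$.

*Small row sum.* Suppose $r_i\le h^{13}$. At either margin vector, (3.1) gives $p_{ij}\le h^{-3}$, so $C_{ij}=p_{ij}(1+O(h^{-3}))$. The identity $\sum_j\operatorname{Cov}(f,X_{ij})=0$ and Proposition 3.4 imply
$$\sum_jp_{ij}g_{ij}=O(\lambda_i\eta).$$
After detachment, the unit in row $s_1$ occupies column $j$ with probability $p_{ij}/\lambda_i$, and the rest is uniform with its residual margins. Thus
$$\varphi_i=\lambda_i^{-1}\sum_jp_{ij}g_{ij}+O(1)=O(\eta)$$
at both $b$ and $b'$.

*Large row sum.* Suppose $r_i>h^{13}$. We first work at $b$ and write $\lambda=\lambda_i$. If $\lambda\le h^{13}$, then (3.1) gives $p_{ij}\le1/2$, and Lemma 2.2(a) gives $r_i\le2\lambda$. Hence always $\lambda\ge h^{13}/2$.

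For $0\le k\le R$, put
$$b^{(k)}=b-k\delta_i+\delta_{s_1}+\dots+\delta_{s_k}.$$
Given $X\sim\mu_b$, choose for each $j$ an independent uniform permutation of $X_{ij}$ objects. Let $M$ be their total number of fixed points, so that $\mathbb EM=\lambda$.

The $a$th factorial moment of the number of fixed points on $x$ objects is $\mathbf 1\{a\le x\}$. Write $(M)_k$ for the falling factorial. Then $\mathbb E[(M)_k\mid X]$ counts sequences of $k$ columns that use each $j$ at most $X_{ij}$ times. This is the number of tables in $\Omega(b^{(k)})$ that become $X$ when the new rows are merged into row $i$.

Merging moves a table by $2k$ in $\ell_1$. Consequently, with new definitions of $A$ and $B$,
$$B(k)=\lambda^{-k}\mathbb E(M)_k,\qquad
A(k)=\lambda^{-k}\mathbb E[f(X)(M)_k]=B(k)\bigl(F(b^{(k)})+O(k)\bigr).\tag{3.9}$$
Note that $B(0)=B(1)=1$.

For an occupied cell, the number of fixed points has mean one and factorial moments at most one. Its moment generating function is therefore at most $1+\theta+O(\theta^2)$ for $|\theta|\le1$. Lemma 2.2(c) gives
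$$\mathbb E\exp(\theta(M-\lambda))\le\exp(O(\theta^2\lambda)).$$
Also $(M)_k/\lambda^k\le\exp(R|M-\lambda|/\lambda)$. Taking $\theta=\pm c/R$ shows that the event $|M-\lambda|>\lambda/R$ contributes
$$O(\exp(-c\lambda/R^2))=O(\exp(-ch^3))$$
to $B(k)$, and at most $N$ times this amount to $|A(k)|$.

Outside this event, extend $(M)_k/\lambda^k$ to the entire function
$$\zeta\longmapsto\frac{\Gamma(M+1)}{\Gamma(M+1-\zeta)\lambda^\zeta}.$$
We have $(\Gamma'/\Gamma)(x)=\log x+O(1/|x|)$ for $\operatorname{Re}x\ge1$. Thus the logarithmic derivative of the extension is $O(1/R)$ on $|\zeta|\le2R$, and the extension is $O(1)$ there. By Cauchy's estimate, its Taylor polynomial of degree $10h$ has error $O(2^{-10h})$ on $[0,R]$.

It follows that $B(k)=O(1)$ and $A(k)=O(N)$. Both are within $O(N^{-5})$ of polynomials of degree at most $10h$.

Define $A',B'$ in the same way at $b'$. Then
$$U(k):=A(k)B'(k)-A'(k)B(k)=B(k)B'(k)\bigl(g_e(b^{(k)})+O(k)\bigr)$$
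is within $O(1)$ of a polynomial of degree at most $20h$. Lemma 3.2(b) gives $|g_e(b^{(k)})|\le\omega$, so $U(k)=O(\omega+R)$. By Lemma 3.3,
$$U(0)-U(1)=O\bigl(h^2(\omega+R)/R\bigr)=O(\eta).$$
Up to $O(1)$, the left side equals $g_e(b)-g_e(b^{(1)})=\varphi_i(b)-\varphi_i(b')$. $\square$

## 4 Electrical transport and contraction

The conductances in Proposition 3.4 are monotone once the lines are sorted by their sums. This limits the current that can pass through a small row.

**Lemma 4.1** (Monotone conductances). *Let $C$ be a positive $m\times n$ matrix, nonincreasing in each index. For every cell $e$, there are potentials $x_i,y_j$ such that $U_{ij}=C_{ij}(x_i-y_j)$ has margins $\partial e$ and*
$$\|U\|_1\le1+4\sum_{i=1}^m\frac1i.$$

*Proof.* Take the unit electrical flow from the row of $e$ to its column in the complete bipartite graph with conductances $C$. Across any cut defined by a potential threshold, all current runs downward and its total is at most one.

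The outflow and inflow at row $i$ are
$$O_i=\sum_jC_{ij}(x_i-y_j)_+,\qquad I_i=\sum_jC_{ij}(y_j-x_i)_+.$$
Each row $i'\le i$ with $x_{i'}\ge x_i$ sends at least $O_i$ to potentials below $x_i$. Each row $i'\le i$ with $x_{i'}\le x_i$ receives at least $I_i$ from potentials above $x_i$. Therefore $i\min(O_i,I_i)\le2$. Finally, $O_i=I_i$ except at the source, where they differ by one. $\square$

**Theorem 4.2** (Transport at regular margins). *Every $12h$-regular margin vector satisfies $W(b)=O(h^3)$.*

*Proof.* Let $b$ be $t$-regular with $t\le h^{11}/2$, and put $\eta=\eta_{t+2h^9}$. Restrict attention to its nonempty lines and fix a row $i_0$. For $i\ne i_0$, the definitions give
$$g_{ij}-g_{i_0j}=\varphi_i\bigl(b-\partial(i_0,j)\bigr)-\varphi_{i_0}\bigl(b-\partial(i,j)\bigr),$$
because the two detachments lead to the same margins. Proposition 3.5 therefore gives
$$g_{ij}=\alpha_i+\gamma_j+O(\eta),\qquad\alpha_i=\varphi_i(b)-\varphi_{i_0}(b),\quad\gamma_j=g_{i_0j}.$$

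Put $\Delta_{ij}=-\operatorname{Cov}_b(f,X_{ij})/C_{ij}$. By Proposition 3.4, also $\Delta_{ij}=\alpha_i+\gamma_j+O(\eta)$.

Lemma 2.2(d) allows us to apply Lemma 4.1 to any live cell $e$. Its flow has $\|U\|_1=O(h)$. Since the margins of $X$ are fixed,
$$\sum_{i,j}U_{ij}\Delta_{ij}=-\operatorname{Cov}_b\Bigl(f,\sum_{i,j}(x_i-y_j)X_{ij}\Bigr)=0.$$
Since $U$ has margins $\partial e$,
$$\sum_{i,j}U_{ij}(\alpha_i+\gamma_j)=g_e+O(\eta).$$
Subtracting gives $g_e=O(h\eta)$. Taking suprema over $f$, $e$, and $b$ yields
$$\omega_t=O(h^3+h^{-2}\omega_{t+2h^9}).$$
For large $N$, the coefficient of the last term is at most $1/3$. Iterate $h$ times from $t=12h$. The parameter stays below $h^{11}/2$, and the final remainder is at most $2N\,3^{-h}\le2$. $\square$

## 5 Removing the largest lines

Arbitrary margins may have a few lines that dominate all the others. We remove an initial set of lines and use the congestion bound to keep the remaining block regular along the coupling path.

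Sort the nonempty rows and columns by decreasing sum. Given $q$, the *block* consists of the cells with $i,j>q$, and $\beta(X)$ denotes the margins of this block. Call margins *thin* if they have fewer than $2K$ nonempty rows or fewer than $2K$ nonempty columns.

**Lemma 5.1** (A regular block). *Let $b$ have total at most $N$, and more than $20hK$ nonempty lines of each kind. One can choose $q\le18hK$, together with $\ell$ and $\mathcal M$, so that $\beta(X)$ is thin or $10h$-regular with $\mu_b$-probability $1-O(N^{-8})$.*

*Proof.* Put $x_{ij}=\mathbb E_bX_{ij}$ and
$$L(k)=x_{kk},\qquad u(k)=\sum_{j\ge k}x_{kj},\qquad v(k)=\sum_{i\ge k}x_{ik}.$$
By Lemma 2.2, these sequences are nonincreasing and lie in $[1/N,N]$. Among the first $9h$ consecutive windows of length $2K$, there is therefore a window $[k,k+2K]$ on which their product falls by a factor of at most two. Each sequence falls by at most that factor.

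Put $q=k-1$, $L=L(k)$, and $\ell=\lceil L/4\rceil$. Every block entry has mean at most $L$. Entries with both indices in the window have mean at least $L/2$.

*The exponential moment.* Lemma 2.2(b) gives $\mathbb E\exp(X_e/(16\ell))\le2$ throughout the block.

If $\ell>1$, then $L>4$, and the same lemma gives $\mathbb EX_e^2\le3(\mathbb EX_e)^2$ in the window. The Paley–Zygmund inequality gives $\mathbb P(X_e\ge\ell)\ge1/12$ there. Choose $\mathcal M$ by Lemma 2.3.

In either case, $\exp\Phi$, evaluated on the block, has mean at most $3N^2$. Given its margins, the block is uniform. Hence
$$\mathbb E_{\beta(X)}\exp\Phi\le\exp(10h)$$
except with probability $3N^{-8}$.

*Large lines.* Put $u=u(k)$, so that $u\ge KL$. Every row sum $S$ of the block has mean at most $u$. For rows in the window its mean is at least $u/2$. Lemma 2.2(b) and (c) give
$$\mathbb E\exp(\theta(S-\mathbb ES))\le\exp\bigl(O(\theta^2(1+L)u)\bigr)\qquad\text{for }|\theta|\le\frac c{1+L}.$$
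Let $u^*=\max\{u,h^2(1+L)\}$. Except with probability $2N\exp(-ch^2)$, all these row sums are within $u^*/4$ of their means.

If $u^*=u$, all row sums are at most $5u/4$, and those in the window are at least $u/4$. Thus there are at least $2K$ large rows.

If $u^*>u$, then $KL<h^2(1+L)$, so $L<1$. All row sums are then at most $h^3$, and every nonempty row is large. In both cases there are $2K$ large rows unless the margins are thin. The same argument applies to columns. $\square$

**Theorem 5.2** (Transport at arbitrary margins). *Every margin vector of total at most $N$ satisfies $W(b)=O(hK^2)$.*

*Proof.* By (2.3), we may assume the hypotheses of Lemma 5.1. Call a table in $\Omega(b)$ *exceptional* if its block margins are neither thin nor $10h$-regular.

For a table $Y$, let $G(Y)$ be the mean of $f$ after its block is replaced by a uniform table with margins $\beta(Y)$. This replacement preserves every uniform fixed-margin law. Moreover,
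$$|G(Y)-G(Y')|\le\sum_{e'\text{ outside the block}}|Y_{e'}-Y'_{e'}|+\operatorname{dist}(\beta(Y),\beta(Y')).\tag{5.1}$$

Fix a live cell $e=(i,j)$. Apply Lemma 2.1 with $a=b-\delta_j$ to couple $X\sim\mu_{b-\partial e}$ with $X'\sim\mu_b$. Then
$$g_e(b)=\mathbb E[G(X')-G(X)].$$
List, in order, the tables visited at rows, followed by $X'$. The list starts with $X$.

A table $Y$ visited at row $v$ has margins $b-\partial(v,j)$, so $Y+\mathbf 1_{(v,j)}\in\Omega(b)$. Its visit probability is at most
$$1/T(b-\partial(v,j))\le N/T(b).$$
A union bound over the rows shows that, except with probability $O(N^{-6})$, neither $X'$ nor any of these completed tables is exceptional. Since $|G|\le N$, the excluded event contributes $O(1)$.

Outside that event, Lemma 3.2(a) shows that every listed table has thin or $12h$-regular block margins. Equation (2.3) and Theorem 4.2 give $W(\beta(Y))=O(K)$ throughout the list.

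Each step before the last changes two cells in one column. Call it *internal* if both cells lie in the block. The path is simple, so at most $3q$ of these steps are not internal. Combine each run of internal steps into one step. This leaves $O(q+1)$ steps.

A combined run moves one unit of block margin between two rows. Deleting a unit from the appropriate row and a common nonempty column takes its two endpoints to the same margins. Every other step changes the block margins by zero or by $\pm\partial e'$. By (5.1), each step therefore changes $G$ by at most
$$2+W(\beta(Y))+W(\beta(Y'))=O(K).$$
Summing proves $|g_e(b)|=O((q+1)K)=O(hK^2)$. $\square$

## 6 The lower bound and consequences

The lower bound comes from a chain of logarithmically many scales. We change the mean entries along the whole chain while changing the mean margins mainly at its ends. Independent geometric tables suffice, because they are mixtures of uniform fixed-margin laws.

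*Proof of Theorem 1.1.* For bounded $N$, both estimates on $w(N)$ follow from $1\le w(N)\le2N$. For large $N$, Theorem 5.2 gives the upper bound, since $hK^2=h^{107}$.

To prove (1.1), take the coordinatewise minimum of $b$ and $b'$. Lower it further on whichever side has the larger total until the totals agree. The result is reached from $b$ by
$$\max\Bigl\{\sum_i(r_i-r_i')_+,\ \sum_j(c_j-c_j')_+\Bigr\}$$
deletions at live cells, and from $b'$ by the corresponding number. These two numbers sum to at most $\|b-b'\|_1$.

For (ii), let
$$d=\lfloor(\log_2N)/26\rfloor,\qquad n=64^d,\qquad\varepsilon=4^{-d}.$$
For each $a=0,\dots,d$, take a class of $n2^{-a}$ rows and a class of $n2^{-a}$ columns. For $\theta\in\{0,\varepsilon\}$, let $X^\theta$ have independent geometric entries. At row class $a$ and column class $a'$, their probabilities are proportional to $\exp(-ks)$, where
$$s=2^{-a}+2^{-a'}-\theta(a-a')\ge2^{-d}.$$
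This parameter is a row term plus a column term. Thus $X^\theta$ is uniform given its margins $b^\theta$.

An entry has mean $1/(\exp s-1)$. On $(0,3]$, this differs from $1/s$ by a function with bounded derivative. The expected total in class pair $(a,a')$ consequently changes by
$$n^2\varepsilon\Bigl[\psi(a-a')\bigl(1+O(d2^{-d})\bigr)+O\bigl(|a-a'|2^{-a-a'}\bigr)\Bigr],$$
where
$$\psi(x)=\frac{x}{(2^{x/2}+2^{-x/2})^2}.$$
The absolute errors sum to $O(n^2\varepsilon)$. The pairs with $|a-a'|=1$ show that, for large $d$,
$$\|\mathbb EX^\varepsilon-\mathbb EX^0\|_1\ge c\,d\,n^2\varepsilon.\tag{6.1}$$

The function $\psi$ is odd and decays exponentially. In $\sum_{a'}\psi(a-a')$, the terms with $|a-a'|\le\min(a,d-a)$ cancel. Hence
$$\sum_a\Bigl|\sum_{a'}\psi(a-a')\Bigr|=O(1).$$
Lines in one class have equal means, so $\|\mathbb Eb^\varepsilon-\mathbb Eb^0\|_1=O(n^2\varepsilon)$.

There are at most $4n$ lines, each with standard deviation $O(\sqrt n\,2^d)$. Since $n^{3/2}2^d=n^2\varepsilon$, independently chosen margins satisfy
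$$\mathbb E\|b^\varepsilon-b^0\|_1=O(n^2\varepsilon).$$

Given these margins, couple the tables optimally. The sum $V$ of their totals has second moment $O(n^44^d)=O(N)$, so $\mathbb E[V\mathbf 1\{V>N\}]=O(1)$. Applying (1.1) when $V\le N$ gives
$$\mathbb E\|X^\varepsilon-X^0\|_1=O\bigl(w(N)n^2\varepsilon+1\bigr).$$
Comparison with (6.1) yields $w(N)\ge cd$. $\square$

*Proof of Corollary 1.2.* For (i), subtract the prescribed value from $e=(i,j)$ in each fiber. Apply Lemma 2.1 in a box that fixes the prefix and fixes $e$ at zero. The path changes exactly one other cell $(i,j')$ of row $i$.

After the entry at $e$ is restored, the first $i$ rows differ by two in $\ell_1$. Keep this coupling of those rows and recouple the remaining rows optimally. Their margins differ by one unit moved between columns $j$ and $j'$, so (1.1) bounds the additional cost by $2w(N)$.

The feasible values of $X_e$, given a prefix, form an interval. This follows by decomposing the difference of two feasible tables into directed cycles. Thus (i) makes the conditional mean of any $1$-Lipschitz function a $\kappa$-Lipschitz function of $X_e$.

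For (ii), permute the lines to put $e$ first, and take
$$f(X)=\sum_{e'}\operatorname{sign}\bigl(\operatorname{Cov}(X_e,X_{e'})\bigr)X_{e'}.$$
Then $\operatorname{Cov}(f,X_e)=\operatorname{Cov}(\mathbb E[f\mid X_e],X_e)\le\kappa\operatorname{Var}X_e$.

For (iii), expose the entries in row-major order. The martingale increment at $e$ has second moment at most
$$\kappa^2\,\mathbb E\operatorname{Var}(X_e\mid\text{prefix})\le\kappa^2\operatorname{Var}X_e.$$
Summing over $e$ completes the proof. $\square$

## References

[1] A. Barvinok. What does a random contingency table look like? *Combin. Probab. Comput.* 19 (2010).

[2] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

[3] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

[4] X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. *SODA*, 2023.

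[5] Z. Chen and Y. Gu. Fast sampling of b-matchings and b-edge covers. arXiv:2304.14289.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming* 34 (1986).

[7] D. Duan, H. Lyu, and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

[8] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86 (1964).

[9] T. Feder and M. Mihail. Balanced matroids. *STOC*, 1992.

[10] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18 (1989).

[11] J. Kahn and M. Neiman. Conditional negative association for competing urns. arXiv:1001.0610.

[12] H. Lyu and S. Mukherjee. Large random matrices with given margins. Preprint, 2024.

[13] OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, 2026.

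[14] OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.

[15] T. J. Rivlin and E. W. Cheney. A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM J. Numer. Anal.* 3 (1966).

[16] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. *SODA*, 2018.
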